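# A short proof of the corrected convergence theorems for viscosity iteration on a split feasibility problem and a mixed equilibrium problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the implicit and explicit viscosity algorithms of Deng, Chen and Dong for a split feasibility problem and a monotone mixed equilibrium problem that have a common solution. Their two main theorems are false as printed, already in the plane. We prove both conclusions after adding the condition that the step size $\lambda_n$, the regularization parameter $\alpha_n$ and the viscosity parameter $\varepsilon_n$ satisfy $\lambda_n\alpha_n/\varepsilon_n\to0$ and $\varepsilon_n/\lambda_n\to0$. For the vanishing parameters of the original theorems, this condition is necessary for the implicit conclusion to hold for all data. It is also necessary for the explicit conclusion whenever the two ratios have limits. Both corrected theorems follow in a few lines from one elementary inequality that holds on the whole space.

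**Keywords:** split feasibility problem; mixed equilibrium problem; viscosity iteration; firmly nonexpansive mapping; strong convergence

## 1 Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Given nonempty closed convex subsets $C$ and $Q$ of real Hilbert spaces $H$ and $H_2$, and a bounded linear operator $A:H\to H_2$, it asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

For gradient-projection methods for this problem and their Tikhonov regularization, see [2, 3].

Let $F_1,F_2:C\times C\to\mathbb R$ be bifunctions. The mixed equilibrium problem asks for a point of

$$\operatorname{MEP}(F_1,F_2)=\{x\in C: F_1(x,y)+F_2(x,y)\ge0\ \ \forall y\in C\}; \tag{1.2}$$

see [4, 5]. To approximate a point of $\Omega=\Gamma\cap\operatorname{MEP}(F_1,F_2)$, Deng, Chen and Dong [6] combined a regularized gradient-projection step with the viscosity method of Moudafi [7] and the hybrid steepest descent method of Yamada [8]. Related schemes were studied by Tian and Huang [9].

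The main results of [6], Theorems 3.4 and 3.6, assert that an implicit and an explicit scheme converge strongly to the solution of a variational inequality. **These theorems are false as printed.** Example 3.9 satisfies their hypotheses, and both schemes converge to a point outside $\Gamma$. We therefore prove them with the additional condition

$$\frac{\lambda_n\alpha_n}{\varepsilon_n}\to0,\qquad \frac{\varepsilon_n}{\lambda_n}\to0. \tag{1.3}$$

By Proposition 3.8, this covers every parameter choice allowed in [6] for which the implicit theorem is true for all data. The same holds for the explicit theorem among the choices for which the two ratios have limits in $[0,\infty]$. Several other hypotheses of [6] turn out to be unnecessary (Remark 3.7).

Our main purpose is to give a simple proof. The argument in [6] treats the two schemes separately and uses the sequence lemmas of Suzuki [10] and Xu [11]. The shortest approach we know for explicit schemes of this kind first proves that the iterates are bounded. It then handles the possible oscillation of the error by Maingé's lemma [12] or a variant of it; see Saejung and Yotkaew [13], Aoyama and Kohsaka [14] and, recently, [15, Lemma 3.1].

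We instead prove an inequality for the iteration mapping at every point of $H$ (Lemma 3.4). The implicit theorem follows by substitution, and the explicit theorem by iteration. There is no preliminary proof of boundedness or asymptotic regularity of the iterates, no case distinction, and no use of Suzuki's or Maingé's lemma.

The ingredients have precedents. The facts in Section 2 are standard [2, 4, 11], and the weak compactness argument descends from Browder [16]. Lemma 3.3 is a rescaled form of the conditions on quasinonexpansive sequences in [14]. The first limit in (1.3) is a familiar smallness condition on perturbations; compare [17, Theorem 4.1]. Estimates that are uniform over a bounded set occur in the work of Yamada and Ogura [18] and in proof mining [19, 20].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto $C$, and $\operatorname{Fix}(T)$ for the fixed point set of $T$. We include proofs of the standard facts that we use.

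**Definition 2.1** A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *$\eta$-strongly monotone* if $\langle Tx-Tz,x-z\rangle\ge\eta\|x-z\|^2$ for all $x,z$. It is *firmly nonexpansive* if

$$\langle Tx-Tz,\,(x-Tx)-(z-Tz)\rangle\ge0,\quad\forall x,z\in H. \tag{2.1}$$

Condition (2.1) is symmetric in $T$ and $I-T$. It says that $\|Tx-Tz\|^2\le\langle Tx-Tz,x-z\rangle$, so it implies that $T$ is nonexpansive.

**Proposition 2.2** *Let $T$ be firmly nonexpansive. Then:*

- (i) *$\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2$ for $x\in H$ and $z\in\operatorname{Fix}(T)$;*
- (ii) *$\operatorname{Fix}(T)$ is closed and convex;*
- (iii) *if $w_n\rightharpoonup z$ and $w_n-Tw_n\to0$, then $Tz=z$.*

*Proof* We have $Tz=z$ if and only if $\langle Tx-z,x-Tx\rangle\ge0$ for all $x$: use (2.1) in one direction and take $x=z$ in the other. Expanding $\|(x-Tx)+(Tx-z)\|^2$ now gives (i). Also (ii) follows, since each of these inequalities is affine in $z$. For (iii), put $x=w_n$ in (2.1) and pass to the limit to get $-\|z-Tz\|^2\ge0$. $\square$

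Fix $r>0$ and put $F=F_1+F_2$. Throughout the paper we assume:

- (A1) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;
- (A2) for each $x\in H$ there is $u\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.

The hypotheses on $F_1,F_2$ in [6], taken from [5], include monotonicity and serve to guarantee (A2). Without (A2) the algorithms are not defined.

**Proposition 2.3** *The point $u=T_rx$ in (A2) is unique, $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=\operatorname{MEP}(F_1,F_2)\subset C$. Metric projections onto nonempty closed convex sets are firmly nonexpansive.*

*Proof* Let $u,u'$ correspond to $x,x'$. Test their inequalities at $u'$ and $u$, respectively, and add. By (A1),

$$\langle u-u',(x-u)-(x'-u')\rangle\ge0.$$

This gives uniqueness when $x=x'$, and then gives (2.1). For $u=x$, the inequality in (A2) is that in (1.2). Projections are the case $F=0$. $\square$

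Put $R=(I-P_Q)A$, $f(x)=\frac12\|Rx\|^2$ and $f_\alpha(x)=f(x)+\frac\alpha2\|x\|^2$. The gradients are $\nabla f=A^*R$ and $\nabla f_\alpha=A^*R+\alpha I$. Note that $R$ vanishes on $\Gamma$.

**Proposition 2.4** *For $\lambda>0$ and $x,z\in H$,*

$$\|(I-\lambda\nabla f)x-(I-\lambda\nabla f)z\|^2\le\|x-z\|^2-\lambda(2-\lambda\|A\|^2)\|Rx-Rz\|^2. \tag{2.2}$$

*Proof* Expand the left side. Use $\|A^*(Rx-Rz)\|\le\|A\|\|Rx-Rz\|$ and $\langle Rx-Rz,Ax-Az\rangle\ge\|Rx-Rz\|^2$. The latter holds because $I-P_Q$ is firmly nonexpansive. $\square$

**Remark 2.5** Suppose that real numbers $a_n$ satisfy $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nc$ for $n\ge m$, where $c$ is a constant, $\sigma_n\in[0,1]$ and $\sum\sigma_n=\infty$. Then $\limsup a_n\le c$, because

$$a_{n+1}-c\le(a_m-c)\prod_{j=m}^n(1-\sigma_j)\to0.$$

## 3 Main results

In addition to (A1) and (A2), we assume from now on:

- (A3) $\Omega\ne\emptyset$;
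- (A4) $B:H\to H$ is $k$-Lipschitz and $\eta$-strongly monotone, $g:H\to H$ is $\beta$-Lipschitz, $\mu>0$, $\gamma\ge0$, and $\kappa:=\mu\eta-\gamma\beta>0$.

If $g$ is given only on $C$, as in [6], we extend it by $g\circ P_C$. We seek the solution of the variational inequality

$$x^*\in\Omega,\qquad\langle\gamma g(x^*)-\mu Bx^*,z-x^*\rangle\le0,\quad\forall z\in\Omega. \tag{3.1}$$

This solution exists and is unique. Indeed, $\Omega$ is closed and convex, and $G=\mu B-\gamma g$ is $\kappa$-strongly monotone and Lipschitz with constant $\ell=\mu k+\gamma\beta$. For small $t>0$, the mapping $P_\Omega(I-tG)$ is therefore a contraction with constant $(1-2t\kappa+t^2\ell^2)^{1/2}$. Its fixed point equation is (3.1).

For $\varepsilon_n\in(0,1]$, $\lambda_n>0$ and $\alpha_n\ge0$, define

$$S_n=\varepsilon_n\gamma g+(I-\varepsilon_n\mu B)\,T_rP_C(I-\lambda_n\nabla f_{\alpha_n}). \tag{3.2}$$

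The two schemes of [6] are as follows.

**Algorithm 3.1** (Implicit) Let $x_n$ solve $x_n=S_nx_n$.

**Algorithm 3.2** (Explicit) Given $x_0\in H$ and $\theta_n\in[0,1]$, let $x_{n+1}=\theta_nx_n+(1-\theta_n)S_nx_n$.

Our conditions on the parameters are:

- (C1) $\varepsilon_n\to0$ and $\limsup_n\lambda_n\|A\|^2<2$;
- (C2) $\lambda_n\alpha_n/\varepsilon_n\to0$ and $\varepsilon_n/\lambda_n\to0$.

Under (C1), we discard finitely many indices so that $2-\lambda_n\|A\|^2\ge c>0$ for all $n$. We first consider the step without viscosity or regularization, and the progress that it makes:

$$U_n=T_rP_C(I-\lambda_n\nabla f),\qquad D_n(x)=\|x-x^*\|^2-\|U_nx-x^*\|^2.$$

**Lemma 3.3** *Assume (C1) and (C2). Then:*

- (a) *$D_n\ge0$ on $H$;*
- (b) *if, along a subsequence of indices, $D_n(w_n)=O(\varepsilon_n)$ and $U_nw_n\rightharpoonup z$, then $z\in\Omega$.*

*Proof* For arbitrary $w_n\in H$, put $a_n=w_n-\lambda_nA^*Rw_n$ and $u_n=P_Ca_n$. Each of the three factors of $U_n$ fixes $x^*$. Hence (2.2) and Proposition 2.2(i) give

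$$D_n(w_n)\ge c\lambda_n\|Rw_n\|^2+\|a_n-u_n\|^2+\|u_n-T_ru_n\|^2. \tag{3.3}$$

This proves (a).

In (b), since $\varepsilon_n\to0$ and $\varepsilon_n/\lambda_n\to0$, the three norms in (3.3) tend to zero. So does $\|w_n-a_n\|\le\lambda_n\|A\|\|Rw_n\|$, since $\lambda_n\|A\|$ is bounded. Thus $u_n\rightharpoonup z$, $w_n\rightharpoonup z$ and $Aw_n\rightharpoonup Az$. Apply Proposition 2.2(iii) to $T_r$ and $u_n$, and to $P_Q$ and $Aw_n$. We obtain $z\in\operatorname{Fix}(T_r)\subset C$ and $Az\in Q$, so $z\in\Omega$. $\square$

**Lemma 3.4** *Assume (C1) and (C2). For every $\delta>0$ there is $n_0$ such that*

$$\|S_nx-x^*\|^2\le(1-\kappa\varepsilon_n)\|x-x^*\|^2+\kappa\varepsilon_n\delta,\quad\forall n\ge n_0,\ \forall x\in H. \tag{3.4}$$

*Proof* Put $v=\gamma g(x^*)-\mu Bx^*$. There are two steps.

Step 1. We expand the left side of (3.4).

Given $x\in H$, write $d=\|x-x^*\|$, $y=U_nx$ and $h=\gamma g(x)-\mu By$. Then $\|y-x^*\|^2=d^2-D_n(x)\le d^2$. Since $(I-\varepsilon_n\mu B)T_rP_C$ is $(1+\mu k)$-Lipschitz,

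$$S_nx=y+\varepsilon_nh+e,\qquad\|e\|\le(1+\mu k)\lambda_n\alpha_n\|x\|. \tag{3.5}$$

From $h=v+\gamma(g(x)-g(x^*))-\mu(By-Bx^*)$ we get $\|h\|\le\|v\|+\ell d$ and

$$\langle h,y-x^*\rangle\le\langle v,y-x^*\rangle+\gamma\beta d^2-\mu\eta\bigl(d^2-D_n(x)\bigr).$$

Choose $K$, independent of $n$ and $x$, with $\|h\|\le K(1+d)$ and $\|e\|\le K\lambda_n\alpha_n(1+d)$. Then

$$\begin{aligned}\|S_nx-x^*\|^2&=\|y-x^*\|^2+2\varepsilon_n\langle h,y-x^*\rangle+2\langle e,y-x^*\rangle+\|\varepsilon_nh+e\|^2\\&\le(1-2\kappa\varepsilon_n)d^2-(1-2\mu\eta\varepsilon_n)D_n(x)+2\varepsilon_n\langle v,y-x^*\rangle+\varepsilon_n\omega_n(1+d)^2,\end{aligned} \tag{3.6}$$

where $\omega_n=\bigl[2K\lambda_n\alpha_n+K^2(\varepsilon_n+\lambda_n\alpha_n)^2\bigr]/\varepsilon_n\to0$ by (C1) and (C2).

Step 2. We show that (3.4) can fail for only finitely many $n$.

Suppose that, along a subsequence, it fails at points $w_n$. Put $d_n=\|w_n-x^*\|$. Comparing with (3.6) and dividing by $\varepsilon_n$ gives

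$$\kappa(d_n^2+\delta)+(1-2\mu\eta\varepsilon_n)\frac{D_n(w_n)}{\varepsilon_n}<2\langle v,U_nw_n-x^*\rangle+\omega_n(1+d_n)^2. \tag{3.7}$$

For large $n$, we have $1-2\mu\eta\varepsilon_n\ge\frac12$, and the right side is at most $2\|v\|d_n+\frac\kappa2(1+d_n^2)$. Hence both $d_n$ and $D_n(w_n)/\varepsilon_n$ are bounded.

As $\|U_nw_n-x^*\|\le d_n$, a further subsequence satisfies $U_nw_n\rightharpoonup z$, and $z\in\Omega$ by Lemma 3.3(b). The left side of (3.7) is at least $\kappa\delta$ for large $n$. Passing to the limit and using (3.1), we obtain

$$0<\kappa\delta\le2\langle v,z-x^*\rangle\le0,$$

a contradiction. $\square$

**Theorem 3.5** *Assume (A1)-(A4), (C1) and (C2). Then Algorithm 3.1 determines a unique $x_n$ for all large $n$, and $x_n$ converges in norm to the solution $x^*$ of (3.1).*

*Proof* By (2.2), $I-\lambda_n\nabla f_{\alpha_n}$ is $(1+\lambda_n\alpha_n)$-Lipschitz. Therefore $S_n$ is Lipschitz with constant

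$$\varepsilon_n\gamma\beta+(1-2\varepsilon_n\mu\eta+\varepsilon_n^2\mu^2k^2)^{1/2}(1+\lambda_n\alpha_n)=1-\kappa\varepsilon_n+o(\varepsilon_n).$$

So $S_n$ has a unique fixed point $x_n$ for large $n$. Given $\delta>0$, put $x=x_n$ in (3.4) to obtain $\|x_n-x^*\|^2\le\delta$ for all large $n$. $\square$

**Theorem 3.6** *Assume (A1)-(A4), (C1), (C2) and $\sum_n(1-\theta_n)\varepsilon_n=\infty$. Then, for every $x_0\in H$, the sequence of Algorithm 3.2 converges in norm to the solution $x^*$ of (3.1).*

*Proof* Let $\delta>0$ and $\sigma_n=\kappa(1-\theta_n)\varepsilon_n$. By (3.4) and the convexity of $\|\cdot\|^2$, for all large $n$,

$$\|x_{n+1}-x^*\|^2\le(1-\sigma_n)\|x_n-x^*\|^2+\sigma_n\delta.$$

Remark 2.5 gives $\limsup_n\|x_n-x^*\|^2\le\delta$, and $\delta$ is arbitrary. $\square$

**Remark 3.7** Taking $g=0$ gives the special cases stated in [6], in which $\langle\mu Bx^*,z-x^*\rangle\ge0$ for all $z\in\Omega$.

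The statements in [6] need three clarifications. The step size is called $\gamma_n$ in their hypotheses and $\lambda_n$ in the algorithms. The variational inequality is displayed over $\Gamma$, whereas the proofs treat it over $\Omega$. Finally, the proofs use $\gamma\beta<\tau:=\mu(\eta-\mu k^2/2)$, which implies $\kappa>0$.

With this reading, our hypotheses other than (C2), which presupposes $\varepsilon_n>0$, are weaker than those of [6]. We do not need $\mu<2\eta/k^2$, $\lambda_n\to0$, $\sum\lambda_n\alpha_n=\infty$, or any condition on the increments of the parameters. The numbers $\theta_n$ need not stay away from $0$ and $1$.

We now show why (C2) has to be added.

**Proposition 3.8** *There are data in $H=\mathbb R^2$, satisfying (A1)-(A4) and the assumptions of [6] on the data, such that the following holds for all sequences $\varepsilon_n,\lambda_n,\alpha_n\in(0,1]$ tending to zero.*

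- (i) *Algorithm 3.1 converges to $x^*$ if and only if (C2) holds.*
- (ii) *Suppose that $\sum(1-\theta_n)\varepsilon_n=\infty$ and that both ratios in (C2) have limits in $[0,\infty]$. Then Algorithms 3.1 and 3.2 converge to the same point. In particular, Algorithm 3.2 converges to $x^*$ if and only if (C2) holds.*

*Proof* Take

$$C=\mathbb R^2,\quad A(\xi_1,\xi_2)=\xi_1,\quad Q=\{0\}\subset\mathbb R,\quad F_1=F_2=0,\quad Bx=x-(1,1),\quad g=0,$$

with $\mu=\gamma=k=\eta=1$ and $\beta=\frac14$. The coercivity condition (H) of [6] holds at $x$ with the set $\{x\}$, and the other conditions on the data are immediate. We have $T_r=I$, $\Omega=\Gamma=\{0\}\times\mathbb R$ and $x^*=(0,1)$.

Put $b_{n,1}=\lambda_n(1+\alpha_n)$, $b_{n,2}=\lambda_n\alpha_n$ and $s_{n,i}=\varepsilon_n+(1-\varepsilon_n)b_{n,i}$. On the $i$th coordinate, $S_n$ acts by $\xi\mapsto(1-s_{n,i})\xi+\varepsilon_n$. Its fixed point therefore has coordinates

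$$\zeta_{n,i}=\frac{\varepsilon_n}{\varepsilon_n+(1-\varepsilon_n)b_{n,i}}. \tag{3.8}$$

Thus $\zeta_{n,1}\to0$ exactly when $\varepsilon_n/\lambda_n\to0$, and $\zeta_{n,2}\to1$ exactly when $\lambda_n\alpha_n/\varepsilon_n\to0$. This proves (i). Formula (3.8) also shows that Algorithm 3.1 cannot converge to $x^*$ if one allows $\varepsilon_n=0$ infinitely often.

In (ii), each $\zeta_{n,i}$ has a limit $\zeta_i$. The $i$th coordinate $\xi_n$ of the explicit iterate satisfies

$$\xi_{n+1}=(1-\sigma_n)\xi_n+\sigma_n\zeta_{n,i},\qquad\sigma_n=(1-\theta_n)s_{n,i}.$$

Here $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Apply Remark 2.5 to $\pm\xi_n$ with $c=\pm\zeta_i+\delta$, for arbitrary $\delta>0$. This gives $\xi_n\to\zeta_i$. $\square$

We make no claim of necessity for the explicit scheme when the ratios oscillate.

**Example 3.9** With these data, take

$$\alpha_n=(n+2)^{-1/10},\qquad\lambda_n=\tfrac14(n+2)^{-1/5},\qquad\theta_n=\tfrac12.$$

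Then $\alpha_n,\lambda_n\to0$, $\lambda_n\le\alpha_n/(\|A\|^2+\alpha_n)$, $\sum\alpha_n\lambda_n=\infty$, and

$$\frac{|\lambda_{n+1}-\lambda_n|+\lambda_n|\alpha_{n+1}-\alpha_n|}{(\alpha_{n+1}\lambda_{n+1})^2}=O(n^{-3/5}).$$

So the hypotheses of [6, Theorems 3.4 and 3.6] hold for each choice of $\varepsilon_n$ below. The limits follow from (3.8) and Proposition 3.8(ii).

| $\varepsilon_n$ | Limit of both algorithms | Position of the limit |
|---|---|---|
| $\lambda_n$ | $(\frac12,1)$ | outside $\Gamma$ |
| $(n+2)^{-1/4}$ | $(0,1)$ | equal to $x^*$ |
| $(n+2)^{-1}$ | $(0,0)$ | in $\Omega$, different from $x^*$ |

**Remark 3.10** The two failures correspond to two errors in the proof of [6, Theorem 3.4]. Its Step 1 treats each $q\in\Omega$ as a fixed point of $P_C(I-\lambda_n\nabla f_{\alpha_n})$, although the image of $q$ is $P_C((1-\lambda_n\alpha_n)q)$. Its Step 4 applies the demiclosedness principle to $P_C(I-\lambda_n\nabla f)$, which varies with $n$ and tends pointwise to $P_C$.

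For the same reason, results that assume condition (Z), such as those in [14], do not apply directly to $U_n$ when $\lambda_n\to0$. That condition requires the weak cluster points of every bounded sequence with $w_n-U_nw_n\to0$ to be common fixed points. In Example 3.9, however, $U_nw\to w$ for every $w\in\mathbb R^2$.

## 4 Application in the multiple-set split feasibility problem

The multiple-set problem [21] is (1.1) with $C=\bigcap_{i=1}^NC_i$ and $Q=\bigcap_{j=1}^MQ_j$, where all the sets are closed and convex. For weights $\rho_j>0$ and a constant step $s>0$, put

$$\varphi(x)=\frac12\sum_{j=1}^M\rho_j\|Ax-P_{Q_j}Ax\|^2,\qquad L=\|A\|^2\sum_{j=1}^M\rho_j,$$

$$U=T_r\,[P_{C_N}(I-s\nabla\varphi)]\cdots[P_{C_1}(I-s\nabla\varphi)].$$

The schemes of [6, Theorems 4.4 and 4.5] are Algorithms 3.1 and 3.2 with

$$S_n=\varepsilon_n\gamma g+(I-\varepsilon_n\mu B)U. \tag{4.1}$$

Here no ratio condition is needed.

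**Theorem 4.1** *Assume (A1)-(A4), $sL<2$, and $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$. Let $S_n$ be given by (4.1). Then Algorithm 3.1 is well defined for large $n$ and converges in norm to the solution $x^*$ of (3.1). If $\sum(1-\theta_n)\varepsilon_n=\infty$, then Algorithm 3.2 also converges in norm to $x^*$.*

*Proof* Give $H_2^M$ the inner product $\sum_j\rho_j\langle y_j,y_j'\rangle$. Put $\tilde Ax=(Ax,\dots,Ax)$, $\tilde Q=Q_1\times\dots\times Q_M$ and $\tilde R=(I-P_{\tilde Q})\tilde A$. Then $\|\tilde A\|^2=L$ and $\varphi(x)=\frac12\|\tilde Rx\|^2$. So (2.2) applies to $\varphi$, and $U$ is nonexpansive.

We verify Lemma 3.3 with $U_n=U$. Given $w_n$, define

$$w_n^0=w_n,\qquad a_n^i=w_n^{i-1}-s\tilde A^*\tilde Rw_n^{i-1},\qquad w_n^i=P_{C_i}a_n^i\quad(1\le i\le N).$$

Adding the estimates (2.2) and Proposition 2.2(i) for the successive factors gives

$$D_n(w_n)\ge\sum_{i=1}^N\Bigl(s(2-sL)\|\tilde Rw_n^{i-1}\|^2+\|a_n^i-w_n^i\|^2\Bigr)+\|w_n^N-T_rw_n^N\|^2.$$

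This proves (a). Under the hypotheses of (b), every norm on the right tends to zero. Hence $w_n^i-w_n^{i-1}\to0$ for $1\le i\le N$, and $w_n^i\rightharpoonup z$ for $0\le i\le N$. Proposition 2.2(iii) yields $T_rz=z$ and $\tilde Az\in\tilde Q$, that is, $z\in\Omega$.

Finally, (3.5) holds with $e=0$. The proofs of Lemma 3.4 and Theorems 3.5 and 3.6 now apply with $\lambda_n\alpha_n$ replaced by $0$. $\square$
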